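# The Price of Removing the Confidence Constraint from RBMLE in Adaptive Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Reward-Biased Maximum Likelihood Estimate (RBMLE) for controlling an unknown linear system with quadratic costs. Mete, Singh and Kumar [1] proved $\tilde O(\sqrt T)$ regret for a version augmented with a confidence constraint, and asked whether the constraint is needed. We show that removing it can cost a factor exponential in the dimension $d$.

For every large $d$ and every horizon $T$ above a threshold exponential in $d$, we construct finite model classes with Gaussian noise and contractive optimal closed loops. On one, every constant bias gives regret $\Omega(\eta^d\sqrt T)$, where $\eta>2$ is the one-step growth of the state under a wrong controller. On another, with determinant-doubling episodes, every rule for choosing the bias gives regret at least $e^{\Omega(\sqrt d)}\sqrt t$ at one of two late times $t$. This holds even if the rule knows the true system. Each bound holds with probability at least $0.9$.

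For contractive classes whose constants are polynomial in $d$, we prove upper bounds that match both exponents up to $O(\sqrt d\log d)$. We also show that the augmented algorithm has a polynomial coefficient of $\sqrt T$. The upper bounds carry logarithmic factors and an additive term exponential in $d$ up to logarithms.

## 1 Introduction

Let $x_{t+1}=A^\star x_t+B^\star u_t+w_{t+1}$, with state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$, and put $d=n+m$. The controller knows only a set $\mathcal S$ containing $\theta^\star=(A^\star,B^\star)^\top$. It is judged by its regret
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-TJ^\star(\theta^\star),$$
where $J^\star(\theta)$ is the optimal average cost of the model $\theta$.

RBMLE [2] selects a model that minimizes the fitting error plus $\alpha J^\star(\theta)$, where $\alpha$ is the *bias*. The OFULQ algorithm [3] minimizes $J^\star$ over a confidence set. In [1] the first problem is viewed as a penalty form of the second, and the two are combined into the Augmented RBMLE-UCB algorithm (ARBMLE). In the simulations of [1] the constraint made almost no difference, and it was left open whether RBMLE has similar guarantees without it. We determine how far that is possible.

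### 1.1 The Contributions

1. **Constant bias.** We give a finite class, depending on $T$, on which every constant bias has regret $\Omega(\eta^d\sqrt T)$ when $d$ is large and $T\ge\eta^{4m}$ (Theorem 4.1). At $T\approx\eta^{4m}$ this is $\Omega(T^{3/4})$, while ARBMLE has regret at most $T^{1/2+o(1)}$.

2. **Arbitrary bias.** With the episodes of [1], no bias rule is good at all times. On a similar class, every rule loses a factor $e^{\Omega(\sqrt d)}$ at one of two times (Theorem 4.2). Thus no search for a Lagrange multiplier can replace the constraint.

3. **The full parameter ball.** With the bias $\alpha_0\sqrt T$ of [1], an exponential factor also appears for every unstable, stabilizable scalar-state plant with many inputs, when $\mathcal S$ is a large enough ball (Theorem 4.3).

4. **Upper bounds.** Under the contraction assumption of [1], both lower bounds are nearly attained, and the exponential term for ARBMLE is only additive (Theorem 5.1).

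The table gives the coefficient of $\sqrt T$ when the problem constants are polynomial in $d$. The upper bounds omit logarithmic factors and the additive term.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| RBMLE, best constant bias | $\Omega(\eta^d)$ | $\eta^d e^{O(\sqrt d\log d)}$ |
| RBMLE, best bias rule valid at all times | $e^{\Omega(\sqrt d)}$ | $e^{O(\sqrt d\log d)}$ |
| ARBMLE | | $d^{O(1)}$ |

### 1.2 Previous Works

Long-term average optimality of RBMLE for linear systems is established in [4, 5], and regret bounds for bandits and Markov decision processes in [6, 7]. The bounds of [1, 3] multiply $\sqrt T$ by a factor exponential in $d$, so they do not reveal the difference studied here.

Every algorithm needs regret $\Omega(\sqrt T)$ in the worst case [8, 9]. Our examples borrow the weak actuator of [9]. Without a stabilizing controller, an *additive* cost exponential in the dimension is unavoidable [10]. Exponential transients also arise when candidate controllers are tried in turn [11]. The algorithms of [10, 12] have a polynomial coefficient of $\sqrt T$, which they obtain by injecting probing inputs. We know of no earlier lower bound in which the exponential factor multiplies $\sqrt T$ for a reward-biased method.

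Other relaxations of optimism are analyzed in [13, 14], given a good initial model. A gap between penalized and constrained forms of the decision-estimation coefficient is shown in [15].

Our upper bounds use the regret decomposition of [3] and the usual offset argument for penalized optimism, as in [16]. Lemma B.2 is a counting argument in the style of [3] and of the eluder dimension [17].

### 1.3 The Penalty and the Constraint

We first describe the mechanism informally. A constraint discards a wrong model once its excess fitting error exceeds a logarithmic threshold. A penalty keeps an attractive wrong model until that error is of order $\alpha$.

Suppose there are about $d$ such models, each with a destabilizing controller, and that trying one does not test the others. The first is rejected only when the squared state reaches $\alpha$. Each of the others then multiplies it by $\eta^2$, for a total cost of $\eta^{2d}\alpha$. A smaller bias can overlook an improvement of $1/\alpha$ per step, which costs $T/\alpha$. The best balance is $\eta^d\sqrt T$.

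A variable bias can interrupt such a burst. However, each interruption starts a stable episode, and only $O(\log\Lambda)$ of these fit into a period in which time grows by a power of $\Lambda$. A burst that amplifies the state by $\Lambda$ tests only $O(\log\Lambda)$ models. Hence $\log^2\Lambda\gtrsim d$.

## 2 Problem Formulation

Let $x_0=0$ and $z_t=(x_t^\top,u_t^\top)^\top$. The matrices $Q\succeq0$ and $R\succ0$ are known. The filtration $\mathcal F_t$ contains the history up to time $t$.

**Assumption 1.** $\mathcal S$ is a known compact set containing $\theta^\star$. For each of its members, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

**Assumption 2.** Given $\mathcal F_t$, the noise $w_{t+1}$ has mean zero, covariance $I$, and $L$-sub-Gaussian coordinates.

### 2.1 The Known System

Let $P(\theta)$ be the stabilizing solution of the Riccati equation. The optimal gain is $K(\theta)=-(R+B^\top PB)^{-1}B^\top PA$, and $J^\star(\theta)=\operatorname{tr}P(\theta)$.

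**Assumption 3.** $\rho:=\sup_{\theta\in\mathcal S}\|A+BK(\theta)\|<1$.

In [1], $\mathcal S$ consists of all stabilizable and detectable pairs in a ball. Taking $B=0$ shows that Assumption 3 then forces the radius below one, so we allow subsets. Theorem 4.3 treats large balls without Assumptions 1 and 3.

As in [1], let
$$\eta=\max\Big\{1,\ \sup_{\theta\in\mathcal S}\|A^\star+B^\star K(\theta)\|\Big\}.$$
Let $\kappa\ge2$ be an integer that bounds $d$, $L$, $(1-\rho)^{-1}$, $\|R^{-1}\|$ and the quantities $\lambda^{\pm1}$ for the regularizer below. Let it also bound $\|\theta\|_F$, $\|K(\theta)\|$ and $\|P(\theta)\|$ on $\mathcal S$. Then $\eta\le\kappa^3$.

### 2.2 The Confidence Set

For $\lambda>0$, define
$$V_t(\theta)=\lambda\|\theta\|_F^2+\sum_{s<t}\|x_{s+1}-\theta^\top z_s\|^2,\qquad Z_t=\lambda I+\sum_{s<t}z_sz_s^\top .$$
Write $\|\Delta\|_Z^2=\operatorname{tr}(\Delta^\top Z\Delta)$. The unconstrained minimizer $\hat\theta_t$ of $V_t$ satisfies $V_t(\theta)=V_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{Z_t}^2$.

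We use the confidence set of [3], on which that of [1] is based:
$$\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{Z_t}^2\le\beta_t\},\qquad 
\beta_t=\Big(nL\sqrt{2\log\big(4\det(Z_t/\lambda)^{1/2}/\delta\big)}+\sqrt\lambda\sup_{\mathcal S}\|\theta\|_F\Big)^2 .$$
By [3, Theorem 1], with probability at least $1-\delta/4$ we have $\theta^\star\in\mathcal C_t$ for all $t$.

## 3 The RBMLE and Augmented RBMLE-UCB Algorithms

Episodes begin at $t_0=0$ and at
$$t_{k+1}=\min\{t:\det Z_t>2\det Z_{t_k}\}.\tag{1}$$
At time $t_k$, given a bias $\alpha\ge0$, **RBMLE** selects
$$\theta_{t_k}\in\arg\min_{\theta\in\mathcal S}\ \{V_{t_k}(\theta)+\alpha J^\star(\theta)\}.\tag{2}$$
**ARBMLE** minimizes over $\mathcal S\cap\mathcal C_{t_k}$ instead. During the episode, $\theta_t=\theta_{t_k}$ and $u_t=K(\theta_t)x_t$. Ties may be broken in any non-anticipating way.

A *bias rule* chooses an $\mathcal F_{t_k}$-measurable bias for each episode. It may depend on $T$, on $\mathcal S$, and on $\theta^\star$.

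## 4 Regret Lower Bounds

Fix $a\ge4$ and $\lambda>0$. Take $n=2$, $Q=I_2$, $R=I_m$, and i.i.d. $\mathcal N(0,I)$ noise. Write $\xi_t$ for the first coordinate of $x_t$.

Every model has $A=\operatorname{diag}(a,0)$, and the first column of $B$ is $(1,0)^\top$. The other columns are zero, except as listed in the table below. For $h\ge1$, let $p(h)$ be the positive root of $p=1+a^2p/(1+hp)$, and put $\gamma(h)=ap/(1+hp)$. Substitution in the Riccati equation gives $P=\operatorname{diag}(p(h),1)$ and the following controllers.

| Model | Extra column of $B$ | $h$ | Nonzero inputs |
|---|---|---|---|
| nominal $\theta^\circ$ | none | $1$ | $u^{(1)}=-\gamma(h)\xi$ |
| true $\theta^\star$ | column 2 is $(\varepsilon,1)^\top$ | $1+\varepsilon^2/2$ | $u^{(1)}=-\gamma(h)\xi,\ u^{(2)}=-\varepsilon\gamma(h)\xi/2$ |
| decoy $\theta^j$, $3\le j\le m$ | column $j$ is $(1,0)^\top$ | $2$ | $u^{(1)}=u^{(j)}=-\gamma(h)\xi$ |

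The function $p$ is continuous and strictly decreasing. For small $g>0$ we can therefore choose $\varepsilon\le1/(2a)$ so that $J^\star(\theta^\circ)-J^\star(\theta^\star)=g$. Call the resulting class $\mathcal S(m,g)$.

Since $1+hp=a^2p/(p-1)>a^2$, we have $0<a-h\gamma(h)<1/a$. Hence Assumptions 1–3 hold with $\rho\le\frac12$. Apart from $d=m+2$, all the quantities bounded by $\kappa$ are bounded in terms of $a$ and $\lambda$. Under a decoy's controller, the true system obeys
$$\xi_{t+1}=\eta\,\xi_t+w^{(1)}_{t+1},\qquad \eta=a-\gamma(2)>2 .$$

In the next two theorems, $c$, $c_1$ and $m_0$ are positive constants that depend only on $a$ and $\lambda$.

**Theorem 4.1.** *Let $m\ge m_0$ and $T\ge\eta^{4m}$. On $\mathcal S(m,\eta^m/\sqrt T)$, RBMLE with any constant bias $\alpha\ge0$ satisfies*
$$\mathrm{Reg}(T)\ge c\,\eta^m\sqrt T$$
*with probability at least $0.9$. This remains true if (1) is replaced by any non-anticipating update times starting at $0$.*

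*Proof.* Appendix A.1.

**Theorem 4.2.** *Let $m\ge m_0$ and $T\ge\eta^{4m}$. Put $\Lambda=e^{c_1\sqrt m}$ and $T'=\lceil T/\Lambda^6\rceil$. On $\mathcal S(m,2\Lambda/\sqrt T)$, RBMLE with the episodes (1) and any bias rule satisfies*
$$\max_{t\in\{T',T\}}\ \mathrm{Reg}(t)/\sqrt t\ \ge\ e^{c_1\sqrt m}$$
*with probability at least $0.9$.*

*Proof.* Appendix A.2.

The exponential factor is not peculiar to finite classes.

**Theorem 4.3.** *Let $n=1$, $m\ge2$, $Q=1$ and $R=I_m$, with i.i.d. standard Gaussian noise. Let the true system be $x_{t+1}=ax_t+b^\top u_t+w_{t+1}$, where now $|a|>1$ and $b\ne0$ are arbitrary. Fix $a_0\in(1,|a|)$ and put $r=\sqrt2|a|\|b\|/(|a|-a_0)$. Let $\mathcal S$ consist of all stabilizable models in a Frobenius ball about $0$ of squared radius at least $a^2+\|b\|^2+r^2$.*

*Then RBMLE with $\alpha=\alpha_0\sqrt T$, $\alpha_0>0$, satisfies*
$$\mathrm{Reg}(T)\ge(c\,\alpha_0a_0^{2m}-C)\sqrt T$$
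*with probability at least $0.9$, for all large $T$. Here $c,C>0$ depend only on $a$, $a_0$ and $\|b\|$.*

*Proof.* Appendix A.3.

## 5 Regret Upper Bounds

Write $\Pi$ for a factor of the form $(\kappa\log(2T/\delta))^{O(1)}$, and let $\Psi=\eta^d\kappa^{C\sqrt d}$. In this section $C$, $C_1$ and the implied constants are absolute.

The *gated rule* sets, at an update time $t$,
$$\alpha=\begin{cases}\sqrt t&\text{if }\|x_t\|\le\chi\,t^{1/4},\\ 0&\text{otherwise,}\end{cases}\qquad \chi=\kappa^{C_1\lceil\sqrt d\rceil}.\tag{3}$$
It uses neither $T$ nor $\delta$.

**Theorem 5.1.** *Let Assumptions 1–3 hold, let $T\ge2$ and $\delta\in(0,1)$, and use the episodes (1). Each of the following holds with probability at least $1-\delta$.*

*(a) ARBMLE with $\alpha=\sqrt T$ has $\mathrm{Reg}(t)\le\Pi(\sqrt t+\Psi^2)$ for all $t\le T$.*

*(b) RBMLE with a constant bias $\alpha\in[1,T]$ has $\mathrm{Reg}(T)\le\Pi(T/\alpha+\Psi^2\alpha)$. For $\alpha=\max\{1,\sqrt T/\Psi\}$ this gives $\Pi(\Psi\sqrt T+\Psi^2)$.*

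*(c) RBMLE with the gated rule has $\mathrm{Reg}(t)\le\Pi(\kappa^{C\sqrt d}\sqrt t+\kappa^{Cd})$ for all $t\le T$.*

*Proof.* Appendices B.1 and B.2.

On $\mathcal S(m,g)$ we have $\kappa=O(m)$, which gives the table in Section 1.1. At $T=\lceil\eta^{4m}\rceil$, part (a) gives regret $T^{1/2+o(1)}$ as $m\to\infty$, against $\Omega(T^{3/4})$ in Theorem 4.1. The separation also holds in fixed dimension.

**Corollary 5.2.** *Fix $m\ge m_0$ and let $T\to\infty$. On the class of Theorem 4.1 or 4.2, run ARBMLE with $\alpha=\sqrt T$ and $\delta=0.05$. With probability at least $0.9$, its cumulative cost stays within $(\log T)^{O(1)}$ of that of the optimal controller driven by the same noise, at all times up to $T$.*

*Proof.* Appendix B.3.

## 6 Concluding Remarks

In fixed dimension, RBMLE keeps the $\tilde O(\sqrt T)$ rate without the constraint. The constraint is nevertheless what prevents the cost of stabilization from multiplying $\sqrt T$. This does not conflict with the simulations of [1], which have at most three inputs and a bias below one.

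Several questions remain.

- Theorem 4.2 uses the episodes (1) and two time points. It does not exclude a better variable bias that is tuned to one horizon, or one that is updated at every step.
- Our examples have many inputs and few states. The single-input case is open.
- A factor $\log d$ separates the exponents in Theorems 4.2 and 5.1(c).

## Appendix A: Analysis of the Lower Bounds

Here the noise is standard Gaussian and the stage cost is $\|z_t\|^2$. The constants $c,C$ may change from line to line, and do not depend on $m$, $T$ or the bias.

**Lemma A.1.** *Drive a stabilizable plant $\theta$ with any adapted inputs. Let $\bar z_s=(\bar x_s,\bar u_s)$ be the trajectory of its optimal controller under the same noise, and put $\tilde z_s=z_s-\bar z_s$. For each $t\ge1$ there is a random variable $\Xi_t\ge\max_{s\le t}\|\bar x_s\|^2$ with $\mathbb E\,\Xi_t\le C\sqrt t$ and*
$$\sum_{s\le t}\|z_s\|^2-tJ^\star(\theta)\ \ge\ \tfrac12\sum_{s\le t}\|\tilde z_s\|^2-\Xi_t .$$
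*Here $C$ depends only on $n$ and on bounds for $\|\theta\|_F$ and $\|P(\theta)\|$.*

*Proof.* Let $F=A+BK$. The Riccati equation gives $P=I+F^\top PA$ and $K^\top=-F^\top PB$. Since $\tilde x_{s+1}=\theta^\top\tilde z_s$,
$$\bar z_s^\top\tilde z_s=\bar x_s^\top P\tilde x_s-(F\bar x_s)^\top P\tilde x_{s+1}.$$
Summing over $s$,
$$\sum_{s\le t}\bar z_s^\top\tilde z_s=\sum_{s=1}^t w_s^\top P\tilde x_s-(F\bar x_t)^\top P\theta^\top\tilde z_t .$$
Twice the last term is at most $\frac14\|\tilde z_t\|^2+C\|\bar x_t\|^2$ in absolute value.

Put $Y=-2\sum_s w_s^\top P\tilde x_s-\frac14\sum_s\|\tilde x_s\|^2$. As $\tilde x_s$ is $\mathcal F_{s-1}$-measurable, $\mathbb E\exp(Y/(8\|P\|^2))\le1$. Hence $\mathbb EY^+\le C$.

Now expand $\|\bar z_s+\tilde z_s\|^2$, and take
$$\Xi_t=\Big|\sum_{s\le t}\|\bar z_s\|^2-tJ^\star(\theta)\Big|+Y^++C\max_{s\le t}\|\bar x_s\|^2 .$$
The process $\bar x$ is a stable Gaussian autoregression, since $F^\top PF\preceq P-I$. So the expression inside the absolute value has mean $O(1)$ and variance $O(t)$. The maximum has mean at most $(\sum_{s\le t}\mathbb E\|\bar x_s\|^4)^{1/2}\le C\sqrt t$. ∎

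In particular,
$$\mathrm{Reg}(t)\ge\tfrac14\max_{s\le t}\|x_s\|^2-2\Xi_t.\tag{4}$$

**Lemma A.2.** *Let $a_0>1$ and $\xi_{s+1}=\ell_s\xi_s+w_{s+1}$, with $\ell_s$ adapted and scalar standard Gaussian noise. With probability at least $1-3/T$, we have $\max_{s\le T}|w_s|\le2\sqrt{\log T}$ and the following holds. If $0\le s\le t\le T$, $|\xi_t|\le T$, and $|\ell_i|\ge a_0$ for $s\le i<t$, then*
$$t-s\le C\log T,\qquad \sum_{i=s}^{t-q}\xi_i^2\le C\big(a_0^{-2q}\xi_t^2+\log^2T\big)\quad\text{for all integers }q\ge0 .$$
*Here $C$ depends only on $a_0$.*

*Proof.* The noise bound fails with probability at most $2/T$. Put $\bar w=2\sqrt{\log T}/(a_0-1)$. On an interval as in the statement, $|\xi_{i+1}|-\bar w\ge a_0(|\xi_i|-\bar w)$. Hence
$$|\xi_i|\le\bar w+a_0^{-(t-i)}|\xi_t|.\tag{5}$$

Let $\nu=(a_0^2-1)/2$. When $|\ell_i|\ge a_0$, a Gaussian integral gives
$$\mathbb E\big[e^{-\nu\xi_{i+1}^2}\mid\mathcal F_i\big]=a_0^{-1}e^{-\nu\ell_i^2\xi_i^2/a_0^2}\le a_0^{-1}e^{-\nu\xi_i^2}.$$
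So, for fixed $s$, the probability that $N$ such steps from time $s$ end with $|\xi_{s+N}|\le\bar w+1$ is at most $a_0^{-N}e^{\nu(\bar w+1)^2}$. This is at most $T^{-2}$ for some $N=O(\log T)$. Exclude these events for all $s<T$.

If $t\ge s+N$, then (5) at $i=s+N$ gives $a_0^{t-s-N}<T$. This bounds the length. Squaring and summing (5) gives the second bound. ∎

We now work on $\mathcal S(m,g)$ under the hypotheses of Theorem 4.1 or 4.2. Taking $m_0$ large makes $T$ large, with $m\le\log T$ and $g\le T^{-1/4}$. Let $\tau$ be the first time that $\theta^\star$ is selected. For $j\ge3$, put
$$U_j(t)=\sum_{s<t}(u_s^{(j)})^2,\qquad M_j(t)=\sum_{s<t}u_s^{(j)}w_{s+1}^{(1)} .$$

Let $\mathcal G$ be the event on which the following hold. The statements about $T'$ are used only for Theorem 4.2.

- In Lemma A.1, $\Xi_t\le C\sqrt t$ for the plant $\theta^\star$ at $t=T,T'$. The same holds at $t=T$ for the plant $\theta^\circ$ driven by the same inputs.
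- Lemma A.2 holds for $\xi$ with $a_0=\eta$, and $\max_{s\le T}|w_s^{(2)}|\le2\sqrt{\log T}$.
- $-2M_j(t)\le U_j(t)+4\log T$ for all $j$ and $t$.
- $\sum_{s<T'}\bar x_s\bar x_s^\top\succeq\frac12T'I$ for the plant $\theta^\star$.

By Markov's inequality, the first item fails with probability at most $0.06$ for large $C$. The others fail with probability $o(1)$. For the third, apply the maximal inequality to the martingale $e^{-M_j-U_j/2}$. For the fourth, use Chebyshev's inequality. Thus $\mathbb P(\mathcal G)\ge0.9$.

**Lemma A.3.** *On $\mathcal G$ the following hold.*

*(i) If $\tau>T$, then $\mathrm{Reg}(T)\ge gT-C\sqrt T$.*

*(ii) If $\tau$ is finite, the bias used at $\tau$ is at least $\lambda/g$.*

*(iii) If $\theta^\circ$ or $\theta^\star$ is selected at a time $t\le\tau$ with bias at least $\lambda/g$, then $U_j(t)\ge c/g$ for every $j\ge3$.*

*Proof.* Input 2 is zero before $\tau$, so until then the trajectory is that of the plant $\theta^\circ$. Lemma A.1 for that plant gives (i).

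For $t\le\tau$ we also have
$$V_t(\theta^\star)-V_t(\theta^\circ)=\lambda(1+\varepsilon^2),\qquad V_t(\theta^j)-V_t(\theta^\circ)=\lambda+U_j(t)-2M_j(t).$$
The first identity and (2) give (ii).

For (iii), let $G=p(1)-p(2)$, so that $g\le G/2$ for large $T$. Comparing the selected model with $\theta^j$ in (2) gives
$$\lambda+2U_j(t)+4\log T\ \ge\ \alpha(G-g)\ \ge\ \lambda G/(2g).$$
Since $1/g\ge T^{1/4}$, the claim follows. ∎

### A.1 Proof of Theorem 4.1

Work on $\mathcal G$, with $g=\eta^m/\sqrt T$. If $\alpha<\lambda/g$, Lemma A.3(i) and (ii) give $\mathrm{Reg}(T)\ge(\eta^m-C)\sqrt T$.

Suppose instead that $\alpha\ge\lambda/g$. If some $|\xi_s|$ with $s\le T$ exceeds $T$, then (4) finishes the proof. Otherwise, let $\sigma$ be the first time that a model other than a decoy is selected. Lemma A.2 gives $\sigma\le C\log T<T$. By Lemma A.3(iii), $U_j(\sigma)\ge c/g$ for all $m-2$ decoys.

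At least one decoy $j$ is not used in the last $m-3$ steps before $\sigma$. For that decoy, Lemma A.2 gives
$$\frac cg\le U_j(\sigma)\le\gamma(2)^2\sum_{s\le\sigma-(m-2)}\xi_s^2\le C\big(\eta^{-2(m-2)}\xi_\sigma^2+\log^2T\big).$$
Hence $\xi_\sigma^2\ge c\eta^{2m}/g=c\eta^m\sqrt T$. By (4), $\mathrm{Reg}(T)\ge(c\eta^m-C)\sqrt T$.

In both cases the claim follows for $m_0$ large. The rule (1) was not used. ∎

### A.2 Proof of Theorem 4.2

We choose $c_1\le1$ at the end, and then $m_0$. Note that $\Lambda=T^{o(1)}$. Work on $\mathcal G$, and suppose that $\mathrm{Reg}(t)\le\Lambda\sqrt t$ at both $t=T'$ and $t=T$.

The optimal controller does not use the inputs $j\ge3$. So Lemma A.1 gives
$$\sum_jU_j(t)\le\sum_{s\le t}\|\tilde z_s\|^2\le C\Lambda\sqrt t,\qquad t\in\{T',T\}.\tag{6}$$
By (4), all states up to time $T$ have norm at most $T$.

**Step 1: every decoy is used heavily between $T'$ and $\tau$.** Since $gT=2\Lambda\sqrt T$, Lemma A.3(i) forces $\tau\le T$. Parts (ii) and (iii) then give $U_j(\tau)\ge c\sqrt T/\Lambda$. By (6), $U_j(T')\le C\sqrt T/\Lambda^2$. Therefore $\tau>T'$, and
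$$U_j(\tau)-U_j(T')\ge c\sqrt T/\Lambda\qquad\text{for every }j\ge3.\tag{7}$$

**Step 2: there are few nominal episodes in this period.** Let $H_t$ be the sum of $x_sx_s^\top$ over the steps $s<t$ with $\theta_s=\theta^\circ$. We first show that $H_{T'}\succeq T'I/5$.

By (1), there are $O(m\log T)$ episodes up to time $T$. By Lemma A.2, there are then $O(\log^3T)$ decoy steps. Before $\tau$, the second state coordinate is just $w^{(2)}_s$. Together with (6), this shows that the decoy steps before $T'$ contribute $o(T')$ to $\sum_s\|x_s\|^2$. Also,
$$\sum_{s<T'}x_sx_s^\top\succeq\tfrac12\sum_{s<T'}\bar x_s\bar x_s^\top-\sum_{s<T'}\tilde x_s\tilde x_s^\top\succeq(\tfrac14-o(1))T'I .$$
This proves the bound on $H_{T'}$. The assumed regret bound gives $\operatorname{tr}H_\tau\le CT$.

Let $[t,t')\subset[T',\tau)$ be a nominal episode. In it $z_s=\Phi x_s$, where $\Phi=(I,K(\theta^\circ)^\top)^\top$. From $Z_t\succeq\Phi H_t\Phi^\top$ we get $\Phi^\top Z_t^{-1}\Phi\preceq H_t^{-1}$. With $D=H_{t'}-H_t$,
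$$2<\frac{\det Z_{t'}}{\det Z_t}=\det\big(I+D^{1/2}\Phi^\top Z_t^{-1}\Phi D^{1/2}\big)\le\frac{\det H_{t'}}{\det H_t}.$$
The matrices $H_t$ are $2\times2$. So there are at most $2\log_2(CT/T')\le C\log\Lambda$ such episodes. Consequently the decoy steps in $[T',\tau)$ form $N\le C\log\Lambda$ runs of consecutive times.

**Step 3: some decoy is used only early in each run.** Let $q=\lfloor(m-3)/N\rfloor$. The last $q$ steps of all the runs together involve at most $m-3$ decoys, so they miss some decoy $j$.

By (6), the values of $\xi^2$ at the last steps of the runs sum to at most $C\Lambda\sqrt T$. Applying Lemma A.2 to each run and using (7),
$$c\sqrt T/\Lambda\ \le\ C\eta^{-2q}\Lambda\sqrt T+CN\log^2T .$$
Hence $q\le C\log\Lambda$, and
$$m-3<N(q+1)\le C\log^2\Lambda=Cc_1^2m .$$
The last constant $C$ does not depend on $c_1$ once $m_0$ is large. Taking $c_1$ small gives a contradiction. ∎

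### A.3 Proof of Theorem 4.3

Work on the event of Lemma A.2, and on the event that $\theta^\star\in\mathcal C_t$ for all $t$, with $\delta=1/T$. These have probability $1-o(1)$.

The scalar Riccati equation gives $1+\|K(\theta)\|^2\le J^\star(\theta)$ for every model. For $v\perp b$ with $\|v\|=r$, the model $\theta_v=(a,b+v)$ lies in $\mathcal S$. Its deadbeat controller shows that $J^\star(\theta_v)\le1+a^2/r^2$.

Put $q=m-2$, and let $\sigma$ be the first time with $\sum_{s\le\sigma}x_s^2>\alpha/(4r^2)$. We claim that, for large $T$,
$$\|K(\theta_t)\|^2\le2a^2/r^2\qquad\text{for all }t\le\min\{\sigma+q,T\}.\tag{8}$$

We argue by induction. Let $t$ be an update time in this range. Choose $v$ orthogonal to $b$ and to the last $q$ inputs, which imposes at most $m-1$ linear conditions. Choose its sign so that $\sum_{s<t}(v^\top u_s)w_{s+1}\ge0$. By the induction hypothesis,
$$V_t(\theta_v)-V_t(\theta^\star)\le\lambda r^2+r^2\sum_{s<t-q}\|u_s\|^2\le\lambda r^2+\frac{a^2\alpha}{2r^2}.$$
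Also $V_t(\theta^\star)-V_t(\theta_t)\le\beta_t$. For fixed $m$ the states so far are $O(\sqrt\alpha)$, so $\beta_t=O(\log T)$. Comparing $\theta_t$ with $\theta_v$ in (2) gives $J^\star(\theta_t)\le1+3a^2/(2r^2)+o(1)$. This proves (8).

By (8) and the choice of $r$, we have $|a+b^\top K(\theta_t)|\ge a_0$ in this range. If the state exceeds $T$ by time $T$, then (4) finishes the proof. Otherwise Lemma A.2 gives $\sigma+q<T$ and
$$\alpha/(4r^2)\le C\big(a_0^{-2q}x_{\sigma+q}^2+\log^2T\big).$$
Thus $x_{\sigma+q}^2\ge c\,a_0^{2m}\alpha$. Apply (4) and Markov's inequality for $\Xi_T$. ∎

## Appendix B: Analysis of the Upper Bounds

The factor $\Pi$ may change from line to line. Let $\alpha_s\le T$ be the bias of the episode containing $s$, and let $\beta=\beta_T$. Put
$$\Delta_s=\theta_s-\theta^\star,\quad r_s=\|\Delta_s\|_{Z_s}^2,\quad e_s=-\Delta_s^\top z_s,\quad \mu_s=\theta^{\star\top}z_s,\quad P_s=P(\theta_s).$$
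If $F_s$ is the optimal closed loop of the model $\theta_s$, then $\|F_s\|\le\rho$ and
$$x_{s+1}=F_sx_s+e_s+w_{s+1}.\tag{9}$$
Let $\bar X=\max_{s\le T+1}\|x_s\|$.

We work on the following event. It has probability at least $1-\delta$, and $t\le T$ and intervals $\mathcal I\subset[1,T+1]$ are arbitrary.

- **(E1)** $\theta^\star\in\mathcal C_t$.
- **(E2)** $\max_{s\le T+1}\|w_s\|\le W$, where $1\le W\le\Pi$, and $\|\sum_{s\in\mathcal I}(w_sw_s^\top-I)\|\le\Pi\sqrt{|\mathcal I|}$.
- **(E3)** $\sum_{s=1}^t\big(w_{s+1}^\top P_sw_{s+1}-\operatorname{tr}P_s+2\mu_s^\top P_sw_{s+1}\big)\le\Pi\sqrt t+t^{-1/2}\sum_{s\le t}\|\mu_s\|^2$.
- **(E4)** $\big\|(I+\sum_{s\in\mathcal I}\mu_{s-1}\mu_{s-1}^\top)^{-1/2}\sum_{s\in\mathcal I}\mu_{s-1}w_s^\top\big\|^2\le\Pi\log(2+\bar X)$.

Items (E2) and (E3) follow from sub-Gaussian and sub-exponential martingale tail bounds, with a union bound.

For (E4) we use [18, Theorem 1]. It states that, for predictable vectors $y_s$ and conditionally $L$-sub-Gaussian scalars $\zeta_s$, with probability at least $1-\delta'$ all partial sums satisfy
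$$\Big\|Y^{-1/2}\sum_s y_s\zeta_s\Big\|^2\le2L^2\log\big(\det(Y)^{1/2}/\delta'\big),\qquad Y=I+\sum_s y_sy_s^\top .$$
We apply it to each noise coordinate and each left endpoint of $\mathcal I$.

**Lemma B.1.** *For both algorithms,*
$$\alpha_s\big(J^\star(\theta_s)-J^\star(\theta^\star)\big)\le2\beta-r_s/4.\tag{10}$$
*Moreover, $r_s\le8\beta+4\kappa^2\alpha_s$ for RBMLE, and $r_s\le8\beta$ for ARBMLE.*

*Proof.* Let $t$ be the start of the episode. By (1), $Z_s\preceq2Z_t$. With (E1) this gives
$$r_s\le4\|\theta_s-\hat\theta_t\|_{Z_t}^2+4\beta,$$
which proves the claim for ARBMLE. Comparing $\theta_s$ with any feasible $\vartheta$ in the minimization gives
$$\alpha_s\big(J^\star(\theta_s)-J^\star(\vartheta)\big)\le\|\vartheta-\hat\theta_t\|_{Z_t}^2+\beta-r_s/4.\tag{11}$$
Take $\vartheta=\theta^\star$, and use $0\le J^\star\le\kappa^2$. ∎

**Lemma B.2.** *For $t\le T$, put $\Gamma_t=W^2+\max_{s\le t}r_s$ and $X_t=\kappa^{12\sqrt d}\sqrt{\Gamma_t}$. At most $d+\sqrt d$ times $s\le t$ satisfy $\|x_{s+1}\|>\|x_s\|\ge X_t$. Consequently,*
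$$\max_{s\le t+1}\|x_s\|\le\eta^d\kappa^{O(\sqrt d)}\sqrt{\Gamma_t}.$$

*Proof.* At such a time, (9) gives $\|e_s\|\ge\|x_s\|/(2\kappa)$. Suppose there are $N=d+\lfloor\sqrt d\rfloor+1\le2d$ such times $s_1<\dots<s_N$. Define
$$v_i=z_{s_i}/\|x_{s_i}\|,\qquad \nu=\Gamma_t/X_t^2,\qquad Y_j=\nu I+\sum_{i<j}v_iv_i^\top .$$
Then $\|v_i\|^2\le2\kappa^2$, and $\|\Delta_{s_j}\|_{Y_j}^2\le4\kappa^2\nu+r_{s_j}/X_t^2\le5\kappa^2\nu$. By Cauchy–Schwarz,
$$\frac1{4\kappa^2}\le\|\Delta_{s_j}^\top v_j\|^2\le5\kappa^2\nu\;v_j^\top Y_j^{-1}v_j .$$
So each $v_j$ multiplies the determinant by at least $(20\kappa^4\nu)^{-1}$. Bounding the determinant by the trace,
$$(20\kappa^4\nu)^{-N}\le\det(Y_{N+1}/\nu)\le(5\kappa^2/\nu)^d .$$
Thus $\nu^{-(N-d)}\le\kappa^{23d}$. But $\nu^{-(N-d)}>\kappa^{24d}$, a contradiction.

For the state bound, start from the most recent time at which the norm was below $X_t$. From then on at most $N$ steps increase the norm, and each satisfies $\|x_{s+1}\|\le\eta\|x_s\|+W$. So the norm is at most $\eta^N(X_t+NW)$. ∎

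Since $\beta\le\Pi\log(2+\bar X)$, the two lemmas give $\bar X^2\le\kappa^{O(d)}\,\Pi\,T\log(2+\bar X)$. Therefore $\log(2+\bar X)$, $\beta$, $\log\det(Z_{T+1}/\lambda)$ and the number of episodes are all at most $\Pi$.

Put $\omega_s=\min\{1,z_s^\top Z_s^{-1}z_s\}$. Then $\sum_{s\le T}\omega_s\le\log_2\det(Z_{T+1}/\lambda)\le\Pi$. By (1), $z_s^\top Z_s^{-1}z_s\le1$ unless $s$ ends an episode. Hence
$$\|e_s\|\le\sqrt{r_s\omega_s}\quad\text{unless $s$ is the last step of an episode.}\tag{12}$$

**Lemma B.3.** *For $1\le t\le T$, let $S_t=\Gamma_t+\max_{s\le t+1}\|x_s\|^2$. Then*
$$\sum_{s\le t}\|x_s\|^2\le2\kappa^2\sum_{s\le t}\|w_s\|^2+\Pi S_t,\tag{13}$$
$$\mathrm{Reg}(t)\le\sum_{s=1}^t\varphi_s+\Pi(\sqrt t+S_t),\qquad \varphi_s:=J^\star(\theta_s)-J^\star(\theta^\star)+\Pi\sqrt{r_s\omega_s}.\tag{14}$$
*If $\alpha_s>0$, then $\varphi_s\le2\beta/\alpha_s+\Pi\alpha_s\omega_s$.*

*Proof.* At the last step of an episode, $\|e_s\|\le4\kappa^2\|x_s\|$. With (12), this gives $\sum_{s\le t}\|e_s\|^2\le\Pi S_t$. By (9),
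$$\|x_s\|\le\sum_{i<s}\rho^{s-1-i}\big(\|w_{i+1}\|+\|e_i\|\big).$$
Young's convolution inequality gives (13). It also gives
$$\sum_{s\le t}\|e_s\|\|x_s\|\le\kappa W\sum_{s\le t}\|e_s\|+\kappa\sum_{s\le t}\|e_s\|^2\le\Pi\sum_{s\le t}\sqrt{r_s\omega_s}+\Pi S_t .$$

By the Riccati equation for $\theta_s$, the stage cost at time $s$ minus $J^\star(\theta_s)$ equals
$$\begin{aligned}&\big[x_s^\top P_sx_s-x_{s+1}^\top P_sx_{s+1}\big]+\big[w_{s+1}^\top P_sw_{s+1}-\operatorname{tr}P_s+2\mu_s^\top P_sw_{s+1}\big]\\&\quad+\big[\mu_s^\top P_s\mu_s-(F_sx_s)^\top P_sF_sx_s\big].\end{aligned}$$
The first bracket telescopes within episodes, and sums to at most $\Pi S_t$. The second sums to at most $\Pi(\sqrt t+S_t)$, by (E3), (13) and $\|\mu_s\|\le\eta\|x_s\|$. The third is at most $\kappa(2\|e_s\|\|x_s\|+\|e_s\|^2)$. This proves (14).

For the last claim, insert (10) into $\varphi_s$ and maximize over $r_s$. ∎

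### B.1 Proof of Theorem 5.1(a) and (b)

For (a), we have $r_s\le8\beta$, so $S_t\le\Pi\Psi^2$. By (10) and Cauchy–Schwarz,
$$\sum_{s\le t}\varphi_s\le2\beta t/\sqrt T+\Pi\sqrt t\le\Pi\sqrt t .$$
For (b), we have $\Gamma_T\le\Pi\alpha$, so $S_T\le\Pi\Psi^2\alpha$. Also $\sum_{s\le T}\varphi_s\le\Pi(T/\alpha+\alpha)$. Substitute these bounds into (14). ∎

### B.2 Proof of Theorem 5.1(c)

Call an episode *biased* or *unbiased* according to the two cases of (3). We choose $C_1$ in Step 2. We then take an integer $t_*=\Pi\kappa^{O(d)}$ large enough for the estimates below. If $T\le\chi t_*$, the result follows directly from Lemmas B.1–B.3, so assume $T>\chi t_*$.

For $t_*\le t\le T$, Lemmas B.1–B.3 and (E2) give
$$\Gamma_t\le5\kappa^2\sqrt t,\qquad \operatorname{tr}Z_t\le\kappa^{O(1)}t.\tag{15}$$

We also need an excitation bound. For a unit vector $v$, (E4) bounds the cross term in $\sum_{s\in\mathcal I}(v^\top\mu_{s-1}+v^\top w_s)^2$ by $\sum_{s\in\mathcal I}(v^\top\mu_{s-1})^2+\Pi$. With (E2), this gives
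$$\sum_{s\in\mathcal I}x_sx_s^\top\succeq\tfrac12|\mathcal I|\,I\qquad\text{whenever }|\mathcal I|\ge\Pi.\tag{16}$$

**Step 1: episodes are not too long.** Suppose $t_*\le t<t'\le T$ lie in one episode. Then $Z_{t'}\preceq2Z_t$, so $\sum_{t\le s<t'}\|x_s\|^2\le\operatorname{tr}Z_t$. By (15) and (16), $t'<\kappa^{C_2}t$ for an absolute integer $C_2$.

**Step 2: long biased episodes recur.** We claim that, if $t\ge t_*$ and $\chi t\le T$, then $[t,\chi t]$ contains a biased episode of length at least $t/\Pi$.

The interval contains $N=\lfloor C_1\sqrt d/(3C_2)\rfloor$ consecutive blocks of the form $[y,\kappa^{3C_2}y]$. By Step 1, every episode that meets $[\kappa^{C_2}y,\kappa^{2C_2}y]$ lies inside its block. There are at most $\Pi$ episodes, so each block contains one of length at least $t/\Pi$.

Suppose these $N$ episodes are all unbiased. Each then starts with $\|x\|>\chi t^{1/4}$. By (9), (12) and Lemma B.1, all its steps but the last satisfy
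$$\|x_{s+1}\|\le\rho\|x_s\|+\sqrt{8\beta}+W .$$
Since $\log(2+\bar X)\le\Pi$ and the episode is long, the norm falls below $t^{1/4}$ during it. Hence the norm climbs from $t^{1/4}$ to $\chi t^{1/4}$ on $N-1$ disjoint occasions.

Put $X=\chi^{1/2}t^{1/4}$. By (15), $X\ge X_{\chi t}$ when $C_1$ is large. Each step satisfies $\|x_{s+1}\|\le\kappa^4\max\{\|x_s\|,X\}$. So each climb contains at least $C_1\sqrt d/8-1$ of the steps counted in Lemma B.2. For a large absolute integer $C_1$,
$$(N-1)(C_1\sqrt d/8-1)>2d,$$
which contradicts that lemma. This proves the claim.

**Step 3: late unbiased episodes are safe.** Let $s\in[\chi t_*,T]$ lie in an unbiased episode. We claim that
$$J^\star(\theta_s)-J^\star(\theta^\star)\le\Pi\chi/\sqrt s,\qquad \|A^\star+B^\star K(\theta_s)\|\le1-\tfrac1{2\kappa}.\tag{17}$$

Apply Step 2 with $t=\lfloor s/\chi\rfloor$. Let the resulting episode have first step $t'$, last step $t''$, model $\theta'$, gain $K'$ and bias $\alpha'\in[\sqrt t,\sqrt s]$. Put $r=r_{t''}$ and $\Phi=(I,K'^\top)^\top$. By (16), $Z_{t''}\succeq(t/\Pi)\Phi\Phi^\top$.

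Let $\vartheta$ be either $\theta_s$ or $\theta^\star$. Since $r_s\le8\beta$ and $Z_{t''}\preceq Z_s$, we have $\|\vartheta-\theta^\star\|_{Z_{t''}}^2\le8\beta$. The closed loops of $K'$ on $\vartheta$ and on $\theta'$ therefore differ by
$$\|(\vartheta-\theta')^\top\Phi\|\le\Pi\sqrt{(r+\beta)/t}.$$
By (15) and the choice of $t_*$, this is at most $1/(2\kappa)$.

The average cost of $K'$ on $\vartheta$ is
$$J(K',\vartheta)=\sum_{i\ge0}\operatorname{tr}\big((F^i)^\top(Q+K'^\top RK')F^i\big),\qquad F=\vartheta^\top\Phi .$$
It is $\kappa^{O(1)}$-Lipschitz in $F$ on the set $\|F\|\le1-1/(2\kappa)$. Hence
$$J(K',\vartheta)\le J^\star(\theta')+\Pi\sqrt{(r+\beta)/t}.\tag{18}$$
Also $\|\vartheta-\hat\theta_{t'}\|_{Z_{t'}}^2\le18\beta$, so (11) gives
$$J^\star(\theta')\le J^\star(\vartheta)+(19\beta-r/4)/\alpha'.\tag{19}$$

Add (18) and (19), with either choice of $\vartheta$ in each, and maximize over $r$. For all $\vartheta_1,\vartheta_2\in\{\theta_s,\theta^\star\}$,
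$$J(K',\vartheta_1)-J^\star(\vartheta_2)\le\Pi\big(t^{-1/2}+\alpha'/t\big)\le\Pi\chi/\sqrt s.\tag{20}$$
Since $J^\star(\theta_s)\le J(K',\theta_s)$, this gives the first part of (17).

For the second part, we use the standard cost-difference identity (see [19]). For the model $\vartheta$,
$$J(K',\vartheta)-J^\star(\vartheta)=\operatorname{tr}\big(\Sigma E^\top(R+B^\top PB)E\big)\ge\|E\|^2/\kappa,$$
where $E=K'-K(\vartheta)$ and $\Sigma\succeq I$ is the stationary state covariance under $K'$. Applying (20) to both models gives $\|K(\theta_s)-K(\theta^\star)\|^2\le\Pi\chi/\sqrt s$. The second part of (17) now follows from Assumption 3 and the choice of $t_*$.

**Step 4: summation.** By Lemmas B.1 and B.2, the states up to time $\chi t_*+1$ are bounded by some $Y_0=\Pi\kappa^{O(d)}$. The sum of $\varphi_s$ up to time $\chi t_*$ is also at most $\Pi\kappa^{O(d)}$. This proves the result for $t\le\chi t_*$.

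Fix $t\in(\chi t_*,T]$ and let $Y=\max\{Y_0,\chi t^{1/4}\}$. A biased episode starts with $\|x\|\le Y$. By (9), (12) and (15), all its steps but the last preserve this bound. Its last step leads to a norm of at most $\kappa^4Y$. By (17), unbiased steps after $\chi t_*$ preserve the bound $\kappa^4Y$. Therefore
$$S_t\le\kappa^{O(1)}\chi^2\sqrt t+\Pi\kappa^{O(d)} .$$

At biased steps after $\chi t_*$, Step 1 gives $\sqrt{s/\kappa^{C_2}}\le\alpha_s\le\sqrt t$. By Lemma B.3, these steps contribute at most $\Pi\sqrt t$ to $\sum_s\varphi_s$. At unbiased steps, (17) and $r_s\le8\beta$ give a total of at most $\Pi\chi\sqrt t$. Substituting into (14),
$$\mathrm{Reg}(t)\le\Pi\big(\chi^2\sqrt t+\kappa^{O(d)}\big).\qquad∎$$

### B.3 Proof of Corollary 5.2

Let $y_s=u_s^{(2)}(\varepsilon,1)^\top$. Then
$$V_t(\theta^\circ)-V_t(\theta^\star)=-\lambda(1+\varepsilon^2)+\sum_{s<t}\big(\|y_s\|^2+2y_s^\top w_{s+1}\big).$$
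By the maximal inequality for the exponential martingale, with probability at least $0.99$ this is at least $-2\lambda-2\log100$ for all $t$. For $m_0$ large, $\alpha g>2\lambda+2\log100$. Since $\theta^\star$ is feasible by (E1), the model $\theta^\circ$ is never selected.

For fixed $m$, Lemma B.2 bounds all states by $(\log T)^{O(1)}$, and the number of episodes obeys a bound of the same form. By Lemma A.2, so does the number of decoy steps. At every other step the input is optimal.

The optimal closed loop is contractive, so $\sum_{s\le T}\|z_s-\bar z_s\|\le(\log T)^{O(1)}$. Both trajectories are bounded by $(\log T)^{O(1)}$, and the bound on the difference of costs follows. The events used have total failure probability at most $0.06+o(1)$. ∎
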